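# A Nearly Quadratic Time Barrier for Bounded Potential-Field Control of Large Communication-Free Teams in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents with private goals and relative-distance constraints in a square of side $D$. Without communicating, they descend the sum of a coupling potential and their own goal potentials. Goal regions have unit radius and goal forces are bounded by one. We prove that excluding deadlock makes such a controller slow. For every $\varepsilon>0$ and all large $D$, the team needs time at least $ND^{2-\varepsilon}$ to reach some goal, even when only one agent is active. This holds for anonymous agents that may share goals once $N$ exceeds a constant depending on $\varepsilon$. It holds for agents with identities and disjoint goals once $N\ge D^{\varepsilon}$. The potentials need no symmetry and may depend on $N$ and $D$. The logarithmic potential of Guo, Tumova and Dimarogonas, with a fixed parameter, needs time $O(ND^2)$, so its exponent is optimal. A non-gradient law that uses a common frame needs time $O(N^2D)$.

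**Keywords:** Multi-Agent Systems; Potential Fields; Deadlock; Lower Bounds; Markov Chains; LTL.

## 1. Introduction

Potential fields are a standard tool for navigation [1] and for connectivity maintenance [2], largely because objectives can be combined by adding their potentials. Addition is harder to use when the objectives conflict. If agents must stay together while each pulls towards its own goal, the team may come to rest at a compromise that serves nobody.

Guo, Tumova and Dimarogonas met this difficulty in the control of agents with local Linear Temporal Logic (LTL) tasks. They first resolved it by leader-follower coordination [3]. In [4] they removed communication, using a goal potential with a logarithmic tail. From almost every initial state, some active agent then reaches its goal, and their switching protocols rest on this guarantee. Later work treats collision avoidance [5], signal temporal logic [6], and the composition of independently designed policies on graphs [7].

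The logarithmic tail is weak. Its force decays as the inverse of the distance, so crossing the workspace takes quadratic time. Harmonic and nearly harmonic potentials are a familiar way to exclude local minima [8, 9]. These sufficient conditions leave open whether a different potential could be much faster, for instance one that is anisotropic, depends on absolute position, or differs between agents. Running times have been analysed for particular coordination laws [10], but we know of no lower bound for the whole class of deadlock-free potentials.

In this work we prove such a bound in the plane, for bounded goal forces and sufficiently large teams. We show that some goal potential rises by at most about $D^{\varepsilon}$ between its goal and a point at distance about $D^{1-\varepsilon}$. In summary:

- Every deadlock-free potential-field controller has travel time at least $ND^{2-\varepsilon}$ for large $D$, provided that it is anonymous, allows shared goals and has $N\ge N_0(\varepsilon)$, or that $N\ge D^\varepsilon$ (Theorem 6).
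- The potential of [4], with its parameter set to $1/4$, attains $O(ND^2)$ (Theorem 7).
- Given a common frame, a communication-free non-gradient law attains $O(N^2D)$ (Proposition 8). The quadratic dependence on $D$ thus comes from the gradient structure.

The proof borrows several ideas. The link between maximum principles and Markov chains is classical [11], and metrics built from hitting probabilities appear in [12, 13]. Kigami's bound on the conformal dimension of resistance spaces [14] is a precedent for the low dimensionality in Lemma 3. That lemma also uses Gromov's dyadic argument for tree approximation [15] and chains of walls in the manner of [16].

Sec. 2 collects preliminaries and Sec. 3 formulates the problem. Sec. 4 proves the lower bound. Sec. 5 analyses the two controllers, and Sec. 6 concludes.

## 2. Preliminaries

Discs and paths used in planar constructions are polygonal. A *quad* is a closed disc whose boundary is divided into left, top, right and bottom sides. A *cross-cut* is a simple arc in a disc that meets the boundary exactly at its endpoints.

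A vertex set of a triangulated disc is *connected* if it induces a connected graph. Given a two-colouring of the vertices, a *patch* is a monochromatic component. Its *body* is the union of the closed barycentric dual cells of its vertices.

We use the following standard facts.

- **(P1)** Let $Y$ be a connected vertex set of a triangulated disc, and let $O$ be a component of the remaining vertices. The vertices of $Y$ adjacent to $O$ form a connected set, the *frontier* of $O$.
- **(P2)** (Hex.) In a two-coloured triangulated quad, some patch joins two opposite sides.
- **(P3)** If two subpolyhedra cover a simply connected polyhedron, the intersection graph of their components is a tree. Hence, given two connected subsets, some component either meets both or meets every path joining them.
- **(P4)** (Poincaré–Miranda.) Suppose a continuous map from a quad to $\mathbb R^2$ has first coordinate $\le a$ and $\ge a'$ on one pair of opposite sides, and second coordinate $\le b$ and $\ge b'$ on the other pair. Then its image contains $[a,a']\times[b,b']$.
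- **(P5)** (Besicovitch.) A planar quad has area at least $1$ if every path in it joining opposite sides has length at least $1$.

For a Markov chain, $\tau_F$ is the first time, counted from zero, at which it is in $F$. We write $\tau_y$ for $\tau_{\{y\}}$.

## 3. Problem Formulation

### 3.1 Agent Dynamics and Network Structure

The agents obey $\dot x_i=u_i$, $i=1,\dots,N$, in $W=[0,D]^2$, where $D$ is an integer. The sensing radius $r>0$ is fixed. As in [4], agents that start within distance $r$ must remain so. We test controllers only on gathered teams, that is, on
$$\mathcal X=\{\mathbf x\in W^N:\ |x_i-x_j|<r\ \text{ for all } i,j\}.$$
Imposing no requirement on other initial states only strengthens a lower bound.

### 3.2 Task Specifications

At each stage of its LTL plan, an agent is either *passive* or *active* with a goal $c_i\in W$. Its *goal region* is the closed unit disc around $c_i$. Let $\mathcal N_a$ be the set of active agents.

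**Definition 1.** A *potential-field controller* is given by
$$u_i=-\nabla_{x_i}V,\qquad V(\mathbf x)=U(\mathbf x)+\sum_{i\in\mathcal N_a}\phi_i(x_i,c_i).$$
Here $U\ge0$ on $\mathcal X$, and $U=0$ whenever all agents coincide. All gradients are locally Lipschitz, and $|\nabla_x\phi_i(x,c)|\le1$. The controller is *anonymous* if all $\phi_i$ are equal.

The gradient bound fixes the unit of time. The functions may depend on $N$ and $D$, and their dependence on the goal may be discontinuous.

**Definition 2.** The controller is *deadlock-free* if the following holds for every nonempty $\mathcal N_a$, all goals, and almost every initial state in $\mathcal X$. The solution stays in $\mathcal X$ until, at a finite time, some active agent is in its goal region. The controller is *deadlock-free for disjoint goals* if this holds whenever the active goal regions are pairwise disjoint.

### 3.3 Problem Statement

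The *travel time* $T$ is the worst arrival time when exactly one agent is active. More precisely, it is the supremum, over that agent and its goal, of the essential supremum over initial states with $U\le1$. Thus $T$ measures a plain reachability task in which nobody competes.

**Problem 1.** How small can $T$ be for a deadlock-free potential-field controller?

## 4. Solution

The solution has three layers. First, we turn deadlock-freeness into a quasi-metric that controls a Markov chain on any set with boundedly many points. Second, we show that hitting probabilities are nearly one-dimensional on any disc. Third, we show that steep potentials would produce a two-dimensional configuration with boundedly many points, which gives a contradiction.

Until Sec. 4.5 we work with functions $f_c:W\to\mathbb R$, $c\in W$, that satisfy:

- **(H1)** Each $f_c$ is $1$-Lipschitz, and $f_c(c)=0$.
- **(H2)** For every $x\in W$ and every list $c_1,\dots,c_k$ with $1\le k\le N$, repetitions allowed, there is a path in $W$ from $x$ to some $c_i$ along which $\sum_jf_{c_j}\le\sum_jf_{c_j}(x)+1$.

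Taking $k=1$ gives $f_c\ge-1$.

### 4.1 From Potentials to a Markov Chain

Let $\mathcal G$ be the set of functions $g:W\to\mathbb R$ satisfying
$$g(x)\le4+f_y(x)+g(y)\qquad(x,y\in W),\tag{1}$$
$$g(x)\le4+\sup_{\partial Y}g\qquad(x\in Y\subseteq W,\ Y\text{ compact}),\tag{2}$$
where boundaries are taken in $\mathbb R^2$. Define
$$q(x,c)=\sup_{g\in\mathcal G}\,[g(x)-g(c)],\qquad d(x,y)=\max\{q(x,y),q(y,x)\}.$$
Since $0\in\mathcal G$, we have $0\le q(x,c)\le|x-c|+4$. The function $q$ satisfies the triangle inequality, so $d$ is a pseudometric. Moreover, $q(\cdot,c)$ is the largest member of $\mathcal G$ that vanishes at $c$.

**Lemma 1.** *For every list $c_1,\dots,c_k$ with $1\le k\le N$, the function $\Psi=\sum_jq(\cdot,c_j)$ attains its minimum at some $c_j$.*

*Proof.* Let $x$ be outside the list. It suffices to find $x'$ with $\Psi(x')\le\Psi(x)-2$. Since $\Psi\ge0$, repeating this step must then end in the list.

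For $g=q(\cdot,c_j)$, the infimum of the right-hand sides of (1) and (2) at $x$ equals $g(x)$. Otherwise we could raise $g$ at $x$ alone and remain in $\mathcal G$. So for each $j$ choose a point $y_j$ in (1), or a set $Y_j$ in (2), for which the inequality is tight to within $1/k$.

Follow the path that (H2) gives for the chosen points $y_j$. If no point was chosen, follow any path to $\partial Y_1$. Stop when the path first meets some $\partial Y_j$, or at its end, and call that point $x'$.

Every chosen inequality still applies at $x'$, and the sum of the right-hand sides has grown by at most $1$. For at least one index, $x'=y_j$ or $x'\in\partial Y_j$, so that inequality has slack at least $4$. Hence $\Psi(x')\le\Psi(x)+1+1-4$. ∎

**Lemma 2.** *Let $S\subset W$ have $n\ge2$ points. Suppose that $q\le n\eta$ on $S\times S$ for some $\eta>0$, and that $N\ge n(2n^2)^n$. Then there is an irreducible Markov chain on $S$ such that*
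$$\mathbb P_x(\tau_F<\tau_y)\le\frac{q(x,y)+\eta}{\min_{w\in F}q(w,y)}\tag{3}$$
*for all $x,y\in S$ and nonempty $F\subset S$ for which the denominator is positive.*

*Proof.* Put $q'(x,c)=q(x,c)+\eta\mathbf 1_{x\ne c}$ and $\theta=1/(2n^2)$. Fix $x$ and a probability vector $(w_c)$ on $S\setminus\{x\}$. One of the $n$ intervals $[\theta^{j+1}/n,\theta^j/n)$, $0\le j<n$, contains no weight. Write it as $[\theta\nu,\nu)$.

List each $c$ with $w_c\ge\nu$ exactly $\lfloor Nw_c\rfloor$ times. The list is nonempty. For every $c$, its multiplicity divided by $N$ is within $\theta\nu$ of $w_c$. Lemma 1 therefore gives $z$ with $w_z\ge\nu$ and
$$\sum_cw_c\,[q'(z,c)-q'(x,c)]\le n\cdot\theta\nu\cdot n\eta-\eta\nu<0.$$

By the minimax theorem, there is a distribution $P(x,\cdot)$ with $\sum_zP(x,z)q'(z,c)<q'(x,c)$ for all $c\ne x$. No closed class can omit a state $c$, since the minimum of $q'(\cdot,c)$ on that class would violate this inequality. So the chain is irreducible. Optional stopping for $q'(\cdot,y)$ gives (3). ∎

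### 4.2 Hitting Probabilities on a Disc

Take any irreducible chain on a finite set $S$, and a nonempty $F\subset S$. For $y\notin F$, put
$$p(x,y)=\mathbb P_x(\tau_F<\tau_y).$$
The strong Markov property gives $p(x,z)\le p(x,y)+p(y,z)$. Thus $\delta(x,y)=\max\{p(x,y),p(y,x)\}$ is a pseudometric on $S\setminus F$.

A *labelled disc of mesh $\xi>0$* is a triangulated disc whose vertices carry labels in $S\setminus F$, with adjacent labels at $\delta$-distance at most $\xi$. Distances between vertices mean distances between their labels.

**Lemma 3.** *For each $\beta>0$ there is a constant $C_\beta$, independent of the chain and of $F$, with the following property. Every labelled disc of mesh $\xi$ with at most $v$ triangles has a two-colouring whose patches have $\delta$-diameter at most $C_\beta v^\beta\xi$.*

*Proof.* Call the least achievable bound on the patch diameters the *width* of the disc. We may assume that $v$ is large. Put $\mu=\lceil v^{\beta/3}\rceil$ and $\lambda=\lceil20\log_2v\rceil$. We prove the following for discs of mesh $\xi$, with an absolute constant $C_1$.

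> Let $v'\le v$ and $\mu\xi\le\rho\le1/(40\lambda\mu)$. If all discs with at most $C_1v'/\mu$ triangles have width at most $\rho$, then all discs with at most $v'$ triangles have width at most $10^5\lambda^2\rho$.

Start from single triangles with $\rho=\mu\xi$, and apply this $O(1/\beta)$ times. If $\rho$ ever exceeds $1/(40\lambda\mu)$, use $\delta\le1<40\lambda\mu\rho$ instead. In either case the width is at most $\mu^2\lambda^{O(1/\beta)}\xi$, which proves the lemma.

To prove the claim, set
$$u=10^5\lambda\rho,\qquad \sigma=u/\mu\ge10^5\xi,\qquad \ell=\lambda u\le1.$$
For each label $c$, interpolate $p_c=p(\cdot,c)$ linearly over the disc. A *level curve* is a component of a level set of some $p_c$, at a value taken at no vertex. It splits the disc in two. Fix a vertex $o$, and let $A(\gamma)$ be the side of $\gamma$ that does not contain $o$.

A *wall* is a sequence $\gamma_0,\dots,\gamma_\mu$ of level curves of one $p_c$, with $A(\gamma_0)\supset\dots\supset A(\gamma_\mu)$, whose values lie in $(0,\ell)$ and form a progression of step $\pm\sigma$. Its *inside* is $A(\gamma_\mu)$ and its *hull* is $A(\gamma_0)$. Two walls *cross* if every curve of one meets every curve of the other.

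*Step 1: if no walls cross, the width is at most $\ell$.* Suppose the insides of two walls intersect. Some curve of one is disjoint from some curve of the other, and the sets $A(\cdot)$ of these two curves are nested. Hence
$$\text{the inside of one wall lies in the hull of the other.}\tag{4}$$

A *nest* is a sequence of walls in which the hull of each lies in the inside of its predecessor. The *height* of a wall is the greatest length of a nest ending in it. No edge joins the inside of a wall to the complement of its hull. So the hull contains more vertices than the inside, and heights are finite.

Let $(x|y)$ be the greatest height of a wall with both $x$ and $y$ inside, or $0$ if there is none. Passing to a predecessor, and using (4) for the second inequality, gives
$$(x|y)\ge(x|x)-1\ \text{ for adjacent }x,y,\qquad (x|z)\ge\min\{(x|y),(y|z)\}-1.$$
Colour $x$ by the parity of $(x|x)$. On a patch, $(x|x)$ has a constant value $h$. Repeatedly halving a path in the patch shows that any two of its vertices satisfy
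$$(x|y)\ge h-1-\lceil\log_23v\rceil.\tag{5}$$

Suppose two such vertices have $p(y,x)>\ell$. Take $\lambda\mu$ generic values in $(0,\ell)$ spaced by $\sigma$. For each value, among the level curves of $p_x$ separating $x$ from $y$, take the one nearest to $x$ in the separation order. These curves are ordered as their values are. Group them into at least $\lambda/2$ consecutive blocks of $\mu+1$ curves.

Every block is a wall, except possibly one that has $o$ between two of its curves. Exchanging $x$ and $y$ if necessary, we obtain a nest $\omega_1,\dots,\omega_j$ with $j\ge\lambda/4-1$, with $x$ inside every wall and $y$ in no hull.

We claim that $h\ge(x|y)+j-2$. This is clear if $(x|y)\le2$. Otherwise let $\omega$ realise $(x|y)$. Its inside contains $y$, so by (4) the inside of $\omega_1$ lies in the hull of $\omega$. Thus $\omega_2,\dots,\omega_j$ can replace $\omega$ at the end of its nest, which proves the claim. With (5) we get $j\le3+\lceil\log_23v\rceil$, contrary to the choice of $\lambda$.

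*Step 2: crossing walls give many close pairs.* Suppose a wall $(\gamma_i)$ of $p_a$ crosses a wall $(\gamma_i')$ of $p_b$. Write $\Phi=(p_a,p_b)$, and use the maximum norm on its values.

For each $i$, both $\gamma_0'$ and $\gamma_\mu'$ contain an arc running across the region between $\gamma_{i-1}$ and $\gamma_i$. These two arcs cut a quad $Q_i$ out of that region. The map $\Phi$ sends its four sides into the four lines bounding a $\sigma\times u$ rectangle. The $\mu$ quads have disjoint interiors, and so do the $\mu$ rectangles.

Each triangle meets at most one curve of each wall. Subdivide the disc along both walls into $O(v')$ triangles. Give each new vertex the label of a vertex of the smallest old simplex containing it. This preserves the mesh and changes $\Phi$ by at most $\xi$. At least half of the $Q_i$ have at most $C_1v'/\mu$ triangles. Colour each of these with patches of diameter at most $\rho$, and divide its rectangle into $\mu$ squares.

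Let $\zeta$ be the centre of one of these squares. We claim that some patch of $Q_i$ contains vertices $y,z$ with
$$|\Phi(y)-\zeta|\le\sigma/3,\qquad |\Phi(z)-\zeta|\le\sigma/3,\qquad|\Phi(y)-\Phi(z)|\ge\sigma/20.$$
Suppose not. If a patch has a vertex $y$ with $|\Phi(y)-\zeta|\le\sigma/5$, then following paths from $y$ shows that $\Phi$ stays within $\sigma/20$ of $\Phi(y)$ on the patch. Replace $\Phi$ on each such patch by one such value $\Phi(y)$, and interpolate again.

Consider a triangle whose new image comes within $\sigma/20$ of $\zeta$. All its vertices lie in modified patches. Two of them have the same colour, so its image is contained in a segment. The new map therefore omits a point within $\sigma/20$ of $\zeta$, contradicting (P4).

We have obtained at least $\mu^2/2$ pairs with $\delta(y,z)\le\rho$. Let $Z$ be the set of their labels. The values of $\Phi$ on $Z$ lie in $(0,\ell)^2$ and are mutually at least $\sigma/20$ apart.

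*Step 3: these pairs are impossible.* For each pair, after renaming its members, some $c\in\{a,b\}$ satisfies $p(y,c)\le p(z,c)-\sigma/20$. Put $\pi_0=\mathbb P_y(\tau_c<\min\{\tau_z,\tau_F\})$. Then
$$p(y,c)\ge(1-\pi_0)\,p(z,c),\qquad \rho\ge p(y,z)\ge\pi_0\,p(c,z).$$
The first inequality gives $\pi_0\ge\sigma/(20\ell)$. The second then gives $p(c,z)\le20\lambda\mu\rho\le1/2$.

Each round trip $z\to y\to z$ is completed before $\tau_F$ with conditional probability at least $1-2\rho$. Starting from $c$, the expected number of completed trips is thus at least $1/(8\rho)$.

At least $\mu^2/4$ pairs have the same $c$. Start the chain there, and observe it at time $0$, at its visits to $Z$ before $\tau_F$, and at $\tau_F$. Let $\Delta$ denote increments between observations, and put $g_c=\max\{\ell-p_c,0\}$. Each trip includes an observed step from $z$ to another point of $Z$. Hence
$$\mathbb E\sum\big[(\Delta g_a)^2+(\Delta g_b)^2\big]\ge\frac{\mu^2}4\cdot\frac1{8\rho}\cdot\frac{\sigma^2}{400}=\frac{u^2}{12800\rho}>4\ell.\tag{6}$$

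On the other hand, for either $c\in\{a,b\}$, let $e_c$ be the probability that the chain started at $c$ reaches $F$ before returning. The function $g_c$ is subharmonic off $\{c\}\cup F$, and its expected decrease in one step from $c$ is at most $e_c$. From any start, the expected number of visits to $c$ before $\tau_F$ is at most $1/e_c$. Also $0\le g_c\le\ell$, and $g_c=0$ on $F$. Summing $(\Delta g_c)^2=\Delta(g_c^2)-2g_c\Delta g_c$ and applying optional stopping gives $\mathbb E\sum(\Delta g_c)^2\le2\ell$. This contradicts (6). So no walls cross, and Step 1 applies. ∎

### 4.3 Tilings with Few Tiles

Lemma 2 handles only boundedly many points when $N$ is constant. The next lemma supplies such a discretisation.

Given a pseudometric, the *horizontal size* of a quad is the infimum of the diameters of its left-right paths. The *vertical size* is defined similarly, and the *size* is the smaller of the two. Area always means Euclidean area.

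**Lemma 4.** *Let a planar quad $Q$ have size $s\ge20\rho$ in a pseudometric for which every point has a neighbourhood of diameter at most $\rho/10$. Suppose every quad in $Q$ of size at least $\rho$ has area at least $\operatorname{area}(Q)/m$. Then $Q$ contains a quad of size at least $s-8\rho$ that is divided into discs, called tiles, whose boundaries have diameter at most $200\rho$. Coning each tile from an interior vertex gives a triangulation with $O(m^2)$ curved triangles.*

*Proof.* We use two operations on quads in $Q$.

*Cutting a strip.* Suppose the horizontal size exceeds $3\rho/2$. Triangulate the quad with triangles of diameter at most $\rho/10$. Take the triangles that meet some path of diameter at most $\rho$ starting on the left side. The boundary of a thin neighbourhood of their union contains a top-bottom cross-cut.

This cuts off a strip of horizontal size at least $\rho$. Every point of the cut is joined to the left side by a path of diameter at most $3\rho/2$. So the remainder loses at most $3\rho/2$ of horizontal size. Neither part loses vertical size.

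*Finding a short cross-cut.* Suppose the vertical size is at least $\rho$. Cut strips for as long as possible. Each has size at least $\rho$, so there are at most $m$ of them. Cross the last remainder by a path of diameter at most $1.6\rho$, and extend this path back through the strips. Erase loops and perturb slightly. The result is a left-right cross-cut made of at most $m+1$ arcs, each of diameter at most $2\rho$. Both operations also apply with the two directions exchanged.

Now cut a strip from the left of $Q$, and take a short top-bottom cross-cut of that strip as the new left side. Do the same for the other three sides. The resulting quad has size at least $s-8\rho$, and its boundary consists of at most $4m+4$ *links*, meaning arcs of diameter at most $10\rho$.

As long as some piece has at least $20$ links, regard it as a quad with at least five links on each side, and split it as follows.

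1. If its size is below $8\rho$, join two opposite sides by one new link.
2. Otherwise, two strip cuts divide it into three quads of size at least $\rho$. Split the piece along a short top-bottom cross-cut of the middle one.

In a split of the second kind, both parts have area at least $\operatorname{area}(Q)/m$. So there are at most $m$ such splits.

Consider the sum, over all pieces, of the number of links minus five. After any split, all its terms are positive. A split of the first kind lowers the sum by at least $1$, and a split of the second kind raises it by at most $2m$. Thus the process stops with $O(m^2)$ pieces and links. Each final piece has fewer than $20$ links. ∎

### 4.4 Flatness of the Potentials

**Theorem 5.** *For every $\alpha\in(0,1)$ there are $N_0$ and $D_0$ with the following property. If (H1) and (H2) hold with $N\ge N_0$ and $D\ge D_0$, then some $x,c\in W$ satisfy*
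$$|x-c|>D^{1-\alpha},\qquad f_c(x)<D^\alpha.$$

*Proof.* Suppose not. Then for each $c$, the function $g(x)=\min\{|x-c|/D^{1-\alpha},D^\alpha\}$ belongs to $\mathcal G$. Indeed, in (1) either $|x-y|\le D^{1-\alpha}$ and $g(x)\le g(y)+1$, or $f_y(x)\ge D^\alpha\ge g(x)$. Inequality (2) holds because the distance from $c$ attains its maximum over $Y$ on $\partial Y$. Hence $W$ has $d$-size at least $D^\alpha$.

Below, $k$ is a large constant depending only on $\alpha$. We choose $N_0$ and $D_0$ after $k$.

*Step 1: two tilings.* Put $\kappa=4/\alpha$. Among quads in $W$ of size at least $10$, choose $Q$ for which $\operatorname{area}/\operatorname{size}^\kappa$ is within a factor two of its infimum. Let $s$ be its size. All these quads have area at least $1$ by (P5), so comparison with $W$ gives $s^\kappa\ge D^2/2$. Moreover, every quad of size at least $\rho\ge10$ has area at least
$$\tfrac12(\rho/s)^\kappa\operatorname{area}(Q).\tag{7}$$

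Apply Lemma 4 with $\rho=s/k$. We obtain a quad $Q_1$ with a *fine* tiling and $O(k^{2\kappa})$ triangles. Its tile boundaries have diameter at most $\eta=200s/k$. Label each vertex on a tile boundary by itself, and each cone vertex by a boundary vertex of its tile. Let $S$ be the set of labels. Adjacent labels are within $\eta$, so $q\le|S|\eta$ on $S\times S$. Choose $N_0$ so that Lemma 2 applies, and fix the resulting chain.

For $x\in Q_1$, let $\pi(x)$ be the label of a vertex of the smallest simplex containing $x$. It lies on the boundary of every fine tile containing $x$. Put $d_\pi(x,y)=d(\pi(x),\pi(y))$. This pseudometric has three properties.

- Every point has a neighbourhood of $d_\pi$-diameter at most $2\eta$.
- The $d_\pi$-diameter of a path exceeds its $d$-diameter by at most $2\eta$. Indeed, the path either lies in one tile or meets the boundary of every tile it meets.
- The $d_\pi$-size of $Q_1$ is at least its $d$-size minus $2\eta$. Indeed, a crossing path can be replaced by the boundaries of the tiles it meets.

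By (7), we can therefore apply Lemma 4 to $(Q_1,d_\pi)$ with $\rho=10^{-7}s$. We obtain a quad with a *coarse* tiling and a triangulation $G$. The number of vertices of $G$ is at most some $m_0(\alpha)$, independent of $k$. Label the vertices on coarse tile boundaries by $\pi$, and give each cone vertex the label of a boundary vertex of its tile.

From now on, $q$ and $d$ at vertices refer to their labels. Put
$$t_0=200\cdot10^{-7}s,\qquad t=14t_0.$$
Adjacent vertices of $G$ are within $t_0$. Passing to tile boundaries as above shows that a connected vertex set joining opposite sides has diameter at least $s/2>200t$. We may assume $2\eta+4\le t_0$.

*Step 2: large sets in $G$.* A connected vertex set $Y$ of diameter at most $100t$ misses at least one side from each opposite pair. All sides that it misses lie in one component of $G\setminus Y$, which we call $\operatorname{out}(Y)$. If $\operatorname{out}(Y)$ misses another such set $Y'$, then $\operatorname{out}(Y)\subseteq\operatorname{out}(Y')$.

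Call a nonempty connected vertex set *small* if its diameter is at most $t$. Call it *large* if it meets $\operatorname{out}(Z)$ for every small $Z$. A small set $Z$ is *extremal* if $\operatorname{out}(Z)$ is minimal under inclusion.

Every vertex lies outside $\operatorname{out}(Z)$ for some extremal $Z$. A path joining opposite sides has an endpoint in $\operatorname{out}(Z)$ for every small $Z$, so it must meet an extremal set. By (P2), the union of the extremal sets therefore contains a path joining opposite sides. Thus there are vertices $a,a'$ of extremal sets with $d(a,a')\ge100t$. Name them so that $q(a',a)\ge100t$.

For $2t\le R\le10t$, let $C_R$ be the component of $\{x:d(x,a)\le R\}$ in $G$ that contains $a$. Let $\Gamma_R$ be the frontier of $\operatorname{out}(C_R)$. It is connected, and its vertices are at distances in $(R-t_0,R]$ from $a$.

The set $C_R$ contains an extremal set $Z_a\ni a$ and all its neighbours. Hence
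$$\operatorname{out}(\Gamma_R)=\operatorname{out}(C_R)\subsetneq\operatorname{out}(Z_a).$$
By the extremality of $Z_a$, the set $\Gamma_R$ is large. In the same way there is a large set $\Gamma'$ within $2t$ of $a'$. On $\Gamma'$ we have $q(\cdot,a)\ge98t$.

*Step 3: a large set that the chain barely distinguishes.* Define $p$ and $\delta$ using the nonempty set
$$F=\{x\in S:q(x,a)\ge20t\}.$$
Let $E$ be the union of the coarse tiles containing a vertex of $C_{10t}$, with its holes filled. Let $E'$ be the union of the fine tiles meeting $E$, again with its holes filled.

Every point of $\partial E'$ lies on the boundary of a fine tile that meets $\partial E$. So $q(\cdot,a)\le10t+t_0+\eta$ on $\partial E'$. By (2), the same bound plus $4$ holds throughout $E'$.

Take the regular neighbourhood of $E'$ in the second barycentric subdivision of $Q_1$, and label it by $\pi$. It is a disc with $O(k^{2\kappa})$ triangles, and each of its labels $y$ satisfies $q(y,a)\le12t$. Thus $q(w,y)\ge8t$ for all $w\in F$. By (3), the disc has mesh at most $\eta/(4t)=O(1/k)$. For large $k$, Lemma 3 with $\beta=1/(8\kappa)$ colours it with patches of $\delta$-diameter at most $k^{-1/2}$.

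Apply (P3) in $E$. There is a connected set $B\subseteq E$, contained in the body of one patch, that either meets both $\Gamma_{2t}$ and $\Gamma_{5t}$, taken with their edges, or meets every path in $E$ joining them. Let $\hat B$ be the set of vertices of the coarse tiles meeting $B$. It is connected. It either meets both $\Gamma_{2t}$ and $\Gamma_{5t}$, or meets every path in $C_{10t}$ joining them.

We claim that $\hat B$ is large. Suppose it misses $\operatorname{out}(Z)$ for a small $Z$. Choose $x_1\in\Gamma_{2t}$ and $x_2\in\Gamma_{5t}$ in $\operatorname{out}(Z)$.

In the first case, both $\Gamma_{2t}$ and $\Gamma_{5t}$ meet $Z$. This is impossible, because they are more than $2t$ apart.

In the second case, a path from $x_1$ to $x_2$ in $C_{5t}$ meets $\hat B$, and hence meets $Z$. So $Z$ lies within $6t$ of $a$. The frontiers of the components of $G\setminus C_{10t}$ are connected and lie farther than $9t$ from $a$. A path from $x_1$ to $x_2$ in $\operatorname{out}(Z)$ can therefore be rerouted along them into $C_{10t}$ without meeting $Z$. The new path lies in $\operatorname{out}(Z)$ and misses $\hat B$, a contradiction.

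Since $\hat B$ is large, it is not small, so $B$ meets the boundary of every coarse tile that it meets. Each vertex of $\hat B$ is thus within $d$-distance $t_0+\eta\le2t_0$ of a label of the patch.

*Step 4: a small set separates two large sets.* Fix a label $x_0$ of the patch. Put $\psi=\delta(\cdot,x_0)$ on $S\setminus F$ and $\psi=1$ on $F$. For some $\theta=7^jk^{-1/2}$ with $0\le j\le m_0$, no vertex of $G$ has $\psi\in(\theta,7\theta]$. We take $k$ large enough that $\theta<1/4$. The set $K=\{x\in S:\psi(x)\le\theta\}$ contains all labels of the patch.

Let $y'\notin K$ be a label of $G$, and let $y\in K$ satisfy $d(y,y')\le2t_0$. We claim that
$$q(z,y)\le10t_0\qquad\text{for all }z\in K.\tag{8}$$
If this fails for some $z$, then $q(z,y')\ge8t_0$, and (3) gives $\mathbb P_y(\tau_z<\tau_{y'})\le1/2$. Therefore
$$2\theta\ge p(y,z)\ge\tfrac12\,p(y',z).$$
It follows that $y'\notin F$ and $p(y',x_0)\le5\theta$. Also
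$$p(y,y')\le p(y,z)+\tfrac12p(z,y')\le2\theta+\tfrac12\big(2\theta+p(y,y')\big).$$
So $p(y,y')\le6\theta$ and $p(x_0,y')\le7\theta$. Then $\psi(y')\in(\theta,7\theta]$, contrary to the choice of $\theta$. This proves (8).

By (8), all such points $y$ are within $10t_0$ of each other. Hence the vertices of $G$ that are within $2t_0$ of $K$, but whose labels are not in $K$, form a set of diameter at most $14t_0=t$.

Among the vertices within $2t_0$ of $K$, let $Y$ be the component containing $\hat B$. On $Y$ we have $q(\cdot,a)<21t$, so $\Gamma'$ lies in a component $O$ of $G\setminus Y$. The frontier $Z$ of $O$ is connected and has no label in $K$, so it is small. Now $O$ is a component of $G\setminus Z$ that contains $\Gamma'$ and misses $\hat B$. One of these two large sets must therefore miss $\operatorname{out}(Z)$. This contradiction completes the proof. ∎

### 4.5 Travel Time

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there are $N_0(\varepsilon)$ and $D_0(\varepsilon,r)$ such that, for $D\ge D_0$, a potential-field controller has*
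$$T\ge N D^{2-\varepsilon}$$
*in each of the following cases:*

*(I) it is anonymous and deadlock-free, and $N\ge N_0$;*

*(II) it is deadlock-free for disjoint goals, and $N\ge D^\varepsilon$.*

*Proof.* Put $\alpha=\varepsilon/5$ and take $N_0$ from Theorem 5. We begin with two observations.

First, suppose $\phi_i(x,c)-\phi_i(c,c)\le H$ and $|x-c|\ge L>r+2$. Activate only agent $i$, with goal $c$, and start anywhere sufficiently near $(x,\dots,x)$. Before arrival, $V$ falls by at most $H+2$, while every agent moves at least $L-r-2$. Since $\dot V=-|\dot{\mathbf x}|^2$, the Cauchy–Schwarz inequality gives
$$T\ge\frac{N(L-r-2)^2}{H+2}.\tag{9}$$

Second, take an active set $I$ with goals covered by the hypothesis, and a point $x\in W$. There is a path from $x$ to some active goal along which
$$\sum_{j\in I}\phi_j(\cdot,c_j)\le\sum_{j\in I}\phi_j(x,c_j)+|I|(r+2).\tag{10}$$
To see this, choose a successful initial state sufficiently near $(x,\dots,x)$. Follow the agent that arrives, adding a segment of length at most $1$ at each end. The bound holds because $V$ does not increase, $U\ge0$, and all agents stay within $r$ of that agent.

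(I) Put $A=N_0(r+2)$ and $f_c=[\phi(\cdot,c)-\phi(c,c)]/A$. By (10), these functions satisfy (H1) and (H2) for lists of length at most $N_0$. Theorem 5 lets us use (9) with $L=D^{1-\alpha}$ and $H=AD^\alpha$. Hence $T=\Omega(ND^{2-3\alpha})$.

(II) We average over identities. Only $n=\lceil D^{3\alpha}\rceil$ agents will ever be activated. Partition $W$ into congruent square blocks of side $h\in[9\sqrt n,18\sqrt n]$. In each block choose one point for each of these agents, with all chosen points in $W$ at least $3$ apart. For $c\in W$, let $c^i$ be the point of agent $i$ in the block of $c$. Put $A=10N_0h$, $H=AD^\alpha$, and
$$g_i(x,c)=\min\{\phi_i(x,c^i)-\phi_i(c,c^i),\,H\},\qquad\bar g=\frac1n\sum_ig_i.$$
By (10) with one active agent, $g_i\ge-2h$ for large $D$.

Assign the agents independently and uniformly to groups $I_1,\dots,I_{N_0}$, and put $\bar g_j=(N_0/n)\sum_{i\in I_j}g_i$. For fixed $x,c,j$, Hoeffding's inequality gives
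$$\mathbb P\big(|\bar g_j(x,c)-\bar g(x,c)|>h\big)\le2\exp\!\big(-D^\alpha/(50N_0^4)\big).$$
These functions are $N_0$-Lipschitz in $x$, and in $c$ within each block. A union bound over $O(D^4)$ pairs of net points therefore gives an assignment with $|\bar g_j-\bar g|\le2h$ everywhere, for every $j$.

Now take $x$ and $c_1,\dots,c_k$ with $k\le N_0$. For $j\le k$, activate each $i\in I_j$ with $g_i(x,c_j)<H$, and give it the goal $c_j^i$. These goal regions are disjoint. Extend the path of (10) from its endpoint $c_j^i$ to $c_j$. If no agent is activated, use any path to $c_1$.

The terms of agents that were not activated already equal $H$ and cannot increase. So along the path, $\sum_j\sum_{i\in I_j}g_i(\cdot,c_j)$ increases by at most $n(r+2+\sqrt2h)\le2nh$. Consequently $\sum_j\bar g(\cdot,c_j)$ increases by at most $6N_0h\le A$.

Thus $f_c=\bar g(\cdot,c)/A$ satisfies (H1) and (H2). Theorem 5 gives $x,c$ with $|x-c|>D^{1-\alpha}$ and $\bar g(x,c)<H$. For some $i$, it follows that
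$$\phi_i(x,c^i)-\phi_i(c^i,c^i)\le H+2h=O(D^{5\alpha/2}),\qquad |x-c^i|\ge D^{1-\alpha}-2h.$$
By (9), $T=\Omega(ND^{2-9\alpha/2})$. In both cases $T\ge ND^{2-\varepsilon}$ for large $D$. ∎

**Remark 1.** Normalising the gradient leaves the class of Definition 1 and can shorten the trip, but it does not remove the flatness. The trajectory used in (9) has length at least $\sqrt N(L-r-2)$, and $V$ falls by at most $H+2$ along it. So $|\nabla V|\le D^{-1+\varepsilon}$ at some state before arrival. Any time reparametrisation must steer by this small signal.

## 5. Case Study

We compare the lower bound with two explicit controllers.

### 5.1 The Logarithmic Potential

Take the potentials of [4] with their design parameter set to $1/4$:
$$U=\frac12\sum_{i<j}\frac{|x_i-x_j|^2}{r^2-|x_i-x_j|^2},\qquad
\phi(x,c)=\frac{\varrho}{32(\varrho+\frac14)}+\frac{\ln(\varrho+\frac14)}{64},\qquad \varrho=|x-c|^2.$$

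**Theorem 7.** *For all $N$ and $D$, this is an anonymous deadlock-free potential-field controller with $T=O(ND^2)$.*

*Proof.* Differentiation gives $|\nabla\phi|\le1$. Each velocity is a nonnegative combination of vectors pointing to other agents or to the goal, so $W$ is invariant. Since $V$ does not increase and $\phi$ is bounded below, the solution stays in a compact subset of $\mathcal X$.

The trace computation of [4, Lemma 3] gives
$$\operatorname{tr}\nabla^2\phi=\frac{\frac34-\varrho}{64(\varrho+\frac14)^3}<0\qquad(\varrho\ge1).$$
The function $U$ is invariant under common translations. Hence, whenever every active agent is at distance at least $1$ from its goal, some common translation is a negative direction of $\nabla^2V$.

By Łojasiewicz's theorem [17], a precompact trajectory of an analytic gradient flow converges to a critical point. By the centre-stable manifold theorem [18] and a countable covering, only a null set of initial states converges to critical points with a negative Hessian eigenvalue. This proves deadlock-freeness.

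With one active agent, $\sum_i\nabla_{x_i}V=\nabla\phi$ and $\varrho+\frac14\le e^{64V}$. Before arrival,
$$\dot V\le-\frac{|\nabla\phi|^2}{N}\le-\frac1{1280N(\varrho+\frac14)}\le-\frac{e^{-64V}}{1280N}.$$
So $e^{64V}$ decreases at rate at least $1/(20N)$. Its initial value is $O(D^2)$ when $U\le1$. ∎

### 5.2 A Non-Gradient Law

**Proposition 8.** *Suppose the agents know $N$ and share a coordinate frame. There is an anonymous, memoryless, communication-free law with goal forces at most $1$ that has the following property. From every state in $\mathcal X$, and for every nonempty active set, the state stays in $\mathcal X$ and some active agent arrives within time $O(N^2D)$.*

*Proof.* Round $c_i$ to a nearest point $\hat c_i\in\frac12\mathbb Z^2\cap W$, and put $p_i=2(x_i-\hat c_i)$. Let $\zeta$ and $\chi$ be nonincreasing Lipschitz functions such that:

- $\zeta=1$ on $(-\infty,-\frac18]$, $\zeta(0)=0$, and $\zeta=-\frac1{2N}$ on $[\frac18,\infty)$;
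- $\chi=1$ on $(-\infty,\frac12]$, and $\chi=0$ on $[\frac58,\infty)$.

Use
$$u_i=\tfrac12\mathbf 1_{i\in\mathcal N_a}\big(\zeta(p_{i1}),\ \chi(p_{i1})\zeta(p_{i2})\big)-\gamma\sum_j(x_i-x_j).$$
The square $W$ is invariant. The derivative of $x_i-x_j$ is $-\gamma N(x_i-x_j)$ plus a vector of norm at most $2$. For large $\gamma$, all distances therefore stay below $r$ and are at most $1/16$ after time $1$.

Let $z$ be the centroid, and let $\hat c$ be the lexicographically largest rounded active goal. After time $1$,
$$\dot z_1\ge\frac1{4N}\ \text{ if }z_1\le\hat c_1-\tfrac18,\qquad \dot z_1\le-\frac1{4N^2}\ \text{ if }z_1\ge\hat c_1+\tfrac18.$$
So $|z_1-\hat c_1|\le\frac18$ holds permanently after time $O(N^2D)$. From then on, $\chi(p_{i1})=1$ for active agents whose rounded goal is in the column of $\hat c$, and $\chi(p_{i1})=0$ for all other active agents.

The same argument now applies to $z_2$. An agent with rounded goal $\hat c$ ends within $7/16$ of its goal in each coordinate, and so is in its goal region. ∎

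## 6. Conclusion and Future Work

For the planar teams covered by Theorem 6, the best travel time of a deadlock-free potential-field controller lies between $ND^{2-\varepsilon}$ and $O(ND^2)$. No redesign of the goal potentials improves the exponent attained by the logarithmic potential of [4]. For a fixed team with a common frame, giving up the gradient structure makes the time linear in $D$.

Our constant $N_0(\varepsilon)$ is very large, and the factor $D^{\varepsilon}$ may be removable. The theorem does not cover teams of constant size that have identities or that need only handle disjoint goals. Time-varying potentials and workspaces of higher dimension also remain open.
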